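\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ce}{CE}
\DeclareMathOperator{\nash}{NE}
\DeclareMathOperator{\xe}{XE}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Convex refinements of correlated equilibrium:\\ a characterization of exchangeable equilibria}
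\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inequalities defining correlated equilibrium are linear in the distribution of play and linear in the utilities. We ask how far this notion can be refined without losing convexity in either argument. Consider refinements which are always nonempty, have closed graph, are convex in each argument, and are preserved when payoff-irrelevant labels are removed from strategies. We prove that for finite games with any number of players and any finite symmetry group there is a smallest such refinement. It is the exchangeable equilibrium of Stein, Parrilo, and Ozdaglar.

The proof gives a representation theorem. Up to labels and limits, the exchangeable equilibria of a game are the distributions which are mixtures of symmetric Nash equilibria in each of two games averaging to the given one. We also study fixed strategy sets, with no condition on labels. If no symmetry is imposed, correlated equilibrium has no proper refinement with the remaining properties. For symmetric $k\times k$ bimatrix games with $k\geq2$, exchangeable equilibrium remains the smallest one exactly when $k$ is $3$ or $4$.
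\end{abstract}

\section{Introduction}
Nash's Theorem \cite{nash} rests on a fixed point argument, whereas the existence of correlated equilibria needs only the Minimax Theorem, as Hart and Schmeidler showed \cite{hs}. Stein, Parrilo, and Ozdaglar \cite{spo} set out to cover the distance between these two results by convexity alone. Their first step was to show that in a game with symmetries the minimax argument yields an \emph{exchangeable equilibrium}: a correlated equilibrium which is a mixture of symmetric product distributions. Their second step passed to higher order versions of this notion. It contains an error, found by Hart and Shmaya and explained in the note attached to \cite{spo}.

This leaves the status of the first step unclear. Exchangeable equilibrium might be an accident of one proof, which could be sharpened by adding further constraints of the same kind. We show that it cannot be sharpened in this way.

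Two convexity properties are shared by every notion defined, as correlated equilibrium is, by inequalities affine in the distribution and in the utilities. A mixture of solutions of one game is a solution of that game, and a common solution of two games is a solution of any mixture of the games. Call a refinement of correlated equilibrium \emph{convex} if it has these two properties, has closed graph, and is never empty. Say that it \emph{respects labels} if, when payoff-irrelevant labels are attached to the strategies, erasing the labels from a solution leaves a solution. Our main theorem is that, for every number of players and every finite symmetry group,
\begin{quote}
\emph{exchangeable equilibrium is the smallest convex refinement of correlated equilibrium which respects labels.}
\end{quote}
The existence theorem for any such refinement is therefore a consequence of the one in \cite{spo}. None of the conditions mentions independence, hidden variables, or Nash equilibria.

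The proof has two parts. The first shows that such a refinement cannot discard any symmetric Nash equilibrium (Theorem~\ref{thm:nash}). It uses the Markov chains from Hart and Schmeidler's argument to perturb a game so that all of its correlated equilibria fall on a prescribed side of a hyperplane.

The second part builds all exchangeable equilibria out of Nash equilibria (Theorem~\ref{thm:rep}). The idea is easiest to see in a symmetric bimatrix game with payoff matrix $A$. Let $W=\sum_a\lambda_a x^a(x^a)^\top$ be an exchangeable equilibrium. The mixed strategy $x^a$ need not be a best response to the payoff vector $Ax^a$, but it is a best response to $Ax^a+c^a$ for a suitable correction $c^a$. After a small perturbation, the equilibrium inequalities let us choose corrections with $\sum_a\lambda_a c^a(x^a)^\top=0$. This equation says that the matrix
\[
\sum_a\lambda_a\begin{bmatrix}x^a\\ \pm c^a\end{bmatrix}\begin{bmatrix}x^a\\ \pm c^a\end{bmatrix}^\top
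\]
is the same for both signs. We write $\pm c^a$ into the probabilities of the labels and define a game $w$ whose utilities read it back. A single distribution is then a mixture of Nash equilibria both when $w$ is added to the original game and when it is subtracted. With more players we use a form of secret sharing \cite{shamir} to keep the sign out of the higher moments.

Three further results complete the picture. If the number of players may vary, one more axiom makes exchangeable equilibrium the only possibility for fully symmetric games (Corollary~\ref{cor:population}). If no symmetry is imposed, labels are not needed: on any fixed strategy sets, correlated equilibrium has no proper convex refinement (Theorem~\ref{thm:trivial}). For symmetric $k\times k$ bimatrix games with $k\geq 2$, the condition on labels can be dropped if and only if $k\in\{3,4\}$ (Theorem~\ref{thm:bimatrix}).

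The closest earlier work is Brandl's characterization of correlated equilibrium \cite{brandl}. He considers total, continuous, convex-valued solution concepts satisfying consistency (our second convexity property), an axiom on payoff-equivalent strategies, and a rationality axiom. Our axioms are modeled on his and on those used by Brandl and Brandt to characterize Nash equilibrium \cite{bb}. In those papers the equilibrium inequalities are a conclusion. We assume them, since our question is which refinements exist, and we allow an arbitrary symmetry group, under which proper refinements do exist. An earlier theorem ruling out refinements of Nash equilibrium, based on a different notion of consistency, is due to Norde, Potters, Reijnierse, and Vermeulen \cite{nprv}. Sets which are convex in each of two arguments were studied by Aumann and Hart \cite{ah}.

From \cite{bb} we take the plan of writing a game as an average of games whose solutions are forced. There the solution is forced because it is the unique equilibrium. That route is closed to us: in a symmetric game with three or more players, a totally mixed symmetric Nash equilibrium is not even an extreme point of the symmetric correlated equilibria \cite{rsy}.

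The paper is organized as follows. Section~\ref{sec:background} gives the definitions and axioms. Sections~\ref{sec:nash} and~\ref{sec:rep} contain the two parts of the proof and can be read independently. Section~\ref{sec:char} combines them and proves the further results, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
The first part of this section recalls definitions from \cite{spo}. Since we will vary the utilities, we separate them from the rest of the game. The second part states the axioms and the main theorem.

\subsection{Games, symmetries, and equilibria}
Fix a set $I$ of $n\geq2$ players and an action of a finite group $G$ on $I$. The stabilizer of player $i$ is denoted $G_i$.

\begin{definition}
A \textbf{form} consists of finite nonempty strategy sets $C_i$, $i\in I$, and an action of $G$ on $\bigsqcup_iC_i$ with $gC_i=C_{gi}$. The group acts on $C=\prod_iC_i$ by $(gs)_{gi}=gs_i$, and we refer to the form as $C$. A \textbf{game} on $C$ is a tuple $u=(u_i)_{i\in I}$ of functions $C\to\Rm$ satisfying $u_{gi}(gs)=u_i(s)$. The games on $C$ make up a vector space $U_G(C)$.
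\end{definition}

We write $\Delta_G(C)$ for the $G$-invariant distributions on $C$, and $\pi(h)$ for the expectation of a function $h$ under $\pi$. A profile $x=(x_i)$ of mixed strategies is \textbf{invariant} if $x_{gi}(gs_i)=x_i(s_i)$. Its product distribution is denoted $[x]$. The set $\Delta_G^X(C)$ of \textbf{exchangeable} distributions is the convex hull of the $[x]$ with $x$ invariant. It is compact. Utilities are extended to distributions by linearity.

\begin{definition}
The set $\ce_G(u)$ of invariant \textbf{correlated equilibria} consists of the $\pi\in\Delta_G(C)$ such that
\begin{equation}\label{eq:ce}
\sum_{s_{-i}}\pi(s)\,[u_i(t,s_{-i})-u_i(s)]\leq0\qquad\text{for all }i\in I\text{ and }s_i,t\in C_i.
\end{equation}
Those of the form $[x]$ make up the set $\nash_G(u)$ of invariant \textbf{Nash equilibria}. The set of \textbf{exchangeable equilibria} is $\xe_G(u):=\ce_G(u)\cap\Delta_G^X(C)$.
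\end{definition}

\begin{example}
If $G$ is trivial then every distribution is exchangeable, so $\xe_G(u)$ is the set of all correlated equilibria.
\end{example}

\begin{example}
Let $n=2$, let $C_1=C_2=\{1,\ldots,k\}$, and let $G$ swap the players. A game on this form is a \textbf{symmetric bimatrix game}, given by the first player's payoff matrix $A$. Invariant distributions are symmetric matrices $W$. The exchangeable ones are those which are \textbf{completely positive}, meaning sums of matrices $xx^\top$ with $x\geq0$.
\end{example}

\subsection{Convex refinements}
\begin{definition}
A \textbf{refinement} on a class of forms assigns a set $f(u)\subseteq\ce_G(u)$ to each game $u$ on each form in the class. It is a \textbf{convex refinement} if the following hold on each form $C$.
\begin{itemize}
\item[(A1)] \emph{Existence.} The set $f(u)$ is nonempty for every $u$.
\item[(A2)] \emph{Closedness.} The graph $\{(\pi,u)\mid\pi\in f(u)\}$ is closed in $\Delta_G(C)\times U_G(C)$.
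\item[(A3)] \emph{Mixing.} The set $f(u)$ is convex for every $u$.
\item[(A4)] \emph{Consistency.} The set $\{u\mid\pi\in f(u)\}$ is convex for every $\pi$.
\end{itemize}
\end{definition}

Axiom (A3) allows a mediator to choose secretly between two acceptable devices. Axiom (A4) says that a device which is acceptable in each of two games stays acceptable when the players do not know which of them is being played. We will often use it in the following form:
\begin{equation}\label{eq:sum}
\text{if }\pi\in f(m u^l)\text{ for }l=1,\ldots,m,\text{ then }\pi\in f(u^1+\cdots+u^m).
\end{equation}

\begin{definition}
Given a form $C$ and a finite nonempty set $T$ of \textbf{labels}, let $\tilde C$ be the form with $\tilde C_i=C_i\times T$, where $G$ acts trivially on $T$. A game $u$ on $C$ gives a game $\tilde u$ on $\tilde C$ which ignores the labels. A refinement on a class of forms closed under this operation \textbf{respects labels} if
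\begin{itemize}
\item[(A5)] for all $u$ and $T$, the marginal on $C$ of every element of $f(\tilde u)$ lies in $f(u)$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:axioms}
The map $\xe_G$ is a convex refinement and respects labels.
\end{proposition}
\begin{proof}
Existence is Theorem 3.9 of \cite{spo}, which precedes the error mentioned above; it also follows from \cite{nash}. The set $\Delta_G^X(C)$ is compact and convex and the left side of \eqref{eq:ce} is bilinear, which gives (A2)--(A4). Erasing labels takes invariant product distributions to invariant product distributions, and each inequality \eqref{eq:ce} for $u$ is a sum of such inequalities for $\tilde u$. This gives (A5).
\end{proof}

The next three sections prove that nothing smaller has these properties.

\begin{mainthm}
If $f$ is a convex refinement which respects labels, then $\xe_G(u)\subseteq f(u)$ for every game $u$ in its domain.
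\end{mainthm}

\section{Recovering Nash equilibria}\label{sec:nash}
In this section we show that the axioms force $\nash_G(u)\subseteq f(u)$. We do this first for a special class of games, and then write a general game as a sum of special ones.

\subsection{Generators}
Fix an invariant profile $x$ on a form $C$. Let $P_i$ be the projection on $\Rm^{C_i}$ which subtracts from a function its mean under $x_i$. An operator on $\Rm^{C_i}$ also acts on $\Rm^C=\bigotimes_j\Rm^{C_j}$ through the $i^{\text{th}}$ factor. Operators belonging to different players commute.

Let $\cA_x$ be the set of tuples $M=(M_i)$ of operators on the spaces $\Rm^{C_i}$ which satisfy $M_i=P_iM_iP_i$ and whose matrix entries satisfy $M_{gi}(gs,gt)=M_i(s,t)$. This is an algebra under componentwise operations, with unit $P=(P_i)$. If $M\in\cA_x$ and $u\in U_G(C)$ then $(M_iu_i)_i\in U_G(C)$, so $\sum_iM_iu_i$ is an invariant function. Let $\cH_x$ be the space of invariant functions on $C$ with mean zero under $[x]$. The operator $\sum_iM_i$ maps $\cH_x$ to itself.

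\begin{definition}
An element $L\in\cA_x$ is a \textbf{generator} if each $L_i$ has nonnegative off-diagonal entries and $\sum_iL_i$ is bijective on $\cH_x$. A game $u$ is \textbf{$L$-harmonic} if $\sum_iL_iu_i=0$.
\end{definition}

Each $L_i$ generates a Markov chain with stationary distribution $x_i$. In the language of \cite{hs,spo}, its off-diagonal entries are weights placed by the minimizer on the deviations, and $[x]$ is a good reply. The $L$-harmonic games are weighted analogs of the harmonic games of \cite{cmop}.

The element $-P$ is a generator. Indeed, its off-diagonal entries are the numbers $x_i(t)$, and the kernel of the sum of the commuting projections $P_i$ consists of the constants. If $x$ has full support then all elements of $\cA_x$ near $-P$ are generators as well.

\begin{lemma}\label{lem:generator}
Let $f$ be a refinement satisfying (A1)--(A3) and let $L\in\cA_x$ be a generator. If $\sum_iL_iu_i\geq0$ everywhere on $C$, then $[x]\in f(u)$.
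\end{lemma}
\begin{proof}
Suppose not. Since $f(u)$ is compact and convex, there is a function $\ell$ with mean zero under $[x]$ such that $\pi(\ell)>0$ for all $\pi\in f(u)$. All these distributions are invariant, so after averaging over $G$ we may take $\ell\in\cH_x$. Choose $h\in\cH_x$ with $\sum_iL_ih=\ell$, and define a game by $u_i^\epsilon:=u_i+\epsilon h$ for $\epsilon>0$.

The rows of $L_i$ sum to zero. Hence $\pi(L_iu^\epsilon_i)$ is a combination of left sides of \eqref{eq:ce} for $u^\epsilon$, with the nonnegative coefficients $L_i(s_i,t)$, $t\neq s_i$. Any $\pi^\epsilon\in f(u^\epsilon)$ therefore satisfies
\[
0\geq\pi^\epsilon\Big(\sum_iL_iu_i^\epsilon\Big)\geq\epsilon\,\pi^\epsilon(\ell).
\]
Such $\pi^\epsilon$ exist by (A1). By (A2), a limit point as $\epsilon\to0$ is a $\pi\in f(u)$ with $\pi(\ell)\leq0$, a contradiction.
\end{proof}

\subsection{Sums of harmonic games}
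Let $\cE_x$ be the space of games $u$ such that, for each player $i$, the payoff $u_i(t,x_{-i})$ is the same for all $t\in C_i$. To obtain all of $\cE_x$ from harmonic games we need $\cA_x$ to be large enough.

\begin{definition}
An invariant profile $x$ with full support is \textbf{rich} if for all $i\neq j$ the only $H\in\Rm^C$ satisfying $H=P_iP_jH$ and $M_iH=M_jH$ for all $M\in\cA_x$ is $H=0$.
\end{definition}

\begin{proposition}\label{prop:rich}
An invariant profile with full support is rich in each of the following cases:
\begin{itemize}
\item[(a)] $G$ is trivial;
\item[(b)] the form is that of symmetric $k\times k$ bimatrix games with $k\geq3$;
\item[(c)] the profile arises from one on another form by attaching to each player's strategy an independent label, uniform on a set of size three.
\end{itemize}
\end{proposition}
\begin{proof}
In case (a) take $M_i=P_i$ and $M_j=0$. For the other cases, observe that for all $M,N\in\cA_x$,
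\[
M_iN_iH=M_iN_jH=N_jM_iH=N_jM_jH=N_iM_iH,
\]
where the last step applies the hypothesis to $NM$. So the $i^{\text{th}}$ component of every commutator annihilates $H$. On a space of dimension at least two the commutators span the operators of trace zero, and these have no common null vector. In case (b), $\cA_x$ is the algebra of all operators on the range of $P_i$, which has dimension $k-1\geq2$. Hence $H=0$.

In case (c), the range of $P_i$ is $(V_i\otimes\Rm^3)\oplus V_0$. Here $V_i$ is the space of mean zero functions of the unlabeled strategy and $V_0$ is the two-dimensional space of mean zero functions of the label. For any operators $B$ on $\Rm^3$ and $B'$ on $V_0$, the tuple acting as $(1\otimes B)\oplus B'$ for every player belongs to $\cA_x$. The same reasoning shows that both components of $H$ vanish.
\end{proof}

\begin{lemma}\label{lem:span}
If $x$ is rich then every game in $\cE_x$ is a finite sum of games, each of which is $L$-harmonic for some generator $L\in\cA_x$.
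\end{lemma}
\begin{proof}
Give $\Rm^{C_i}$ and $\Rm^C$ the inner products defined by $x_i$ and $[x]$, and give $U_G(C)$ the inner product $\sum_i\langle u_i,z_i\rangle$. The $P_i$ are self-adjoint and $\cA_x$ is closed under adjoints. Let $z\in U_G(C)$ be orthogonal to the $L$-harmonic games for every generator $L$. It suffices to show that $z$ is orthogonal to $\cE_x$.

The $L$-harmonic games are the kernel of $u\mapsto\sum_iL_iu_i$, so $z$ is in the range of the adjoint map. That is, for each generator $L$ there is a function $h^L$ with $z_i=L_i^*h^L$ for all $i$. Fix $i\neq j$. The case $L=-P$ shows that $P_jz_i=P_iz_j$. Call this function $H$; then $H=P_iP_jH$.

If $M\in\cA_x$ is near $-P$ then it is invertible in $\cA_x$ and $L=(M^{-1})^*$ is a generator. For this $L$ we have $M_iz_i=P_ih^L$ and $M_jz_j=P_jh^L$, so
\[
M_iH=P_jM_iz_i=P_jP_ih^L=P_iM_jz_j=M_jH.
\]
The equation $M_iH=M_jH$ is linear in $M$ and holds on an open set, so it holds on all of $\cA_x$. Richness gives $H=0$. Thus $P_jz_i=0$ for all $j\neq i$, which means that $z_i$ depends only on $s_i$. It also has mean zero. Therefore $\langle u_i,z_i\rangle=0$ for every $u\in\cE_x$.
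\end{proof}

\begin{theorem}\label{thm:nash}
Let $f$ be a convex refinement. Suppose that $f$ respects labels, or that case (a) or (b) of Proposition~\ref{prop:rich} applies. Then $\nash_G(u)\subseteq f(u)$ for all $u$.
\end{theorem}
\begin{proof}
We claim that $[x]\in f(v)$ for every invariant profile $x$ and every $v\in\cE_x$. If $x$ is rich this follows from Lemmas~\ref{lem:generator} and~\ref{lem:span} and from \eqref{eq:sum}, since multiples of $L$-harmonic games are $L$-harmonic. If $x$ has full support, either it is rich by case (a) or (b), or we attach three uniform labels and use case (c) and (A5). For general $x$, take invariant profiles $x^l\to x$ with full support. The games
\[
v_i^l(s):=v_i(s)+v_i(s_i,x_{-i})-v_i(s_i,x^l_{-i})
\]
lie in $\cE_{x^l}$ and converge to $v$, so (A2) proves the claim.

Now let $[x]\in\nash_G(u)$ and define a game by $r_i(s):=u_i(x)-u_i(s_i,x_{-i})$. Then $2(u+r)\in\cE_x$, so $[x]\in f(2(u+r))$. Also $P_ir_i=r_i\geq0$, so Lemma~\ref{lem:generator} with $L=-P$ gives $[x]\in f(-2r)$. The average of these two games is $u$.
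\end{proof}

\section{From Nash to exchangeable equilibria}\label{sec:rep}
This section does not involve the axioms. Its subject is the following construction.

\begin{definition}
A distribution $\pi$ on $C$ is a \textbf{two-game mixture} for $u$ if there are a label set $T$, a game $w\in U_G(\tilde C)$, and a distribution
\[
\tilde\pi\in\conv\nash_G(\tilde u+w)\cap\conv\nash_G(\tilde u-w)
\]
whose marginal on $C$ is $\pi$.
\end{definition}

One can picture a public coin deciding whether the shock $w$ is added or subtracted, after which a public signal selects an invariant Nash equilibrium of the resulting game. The requirement is that the play be statistically independent of the coin. The shock is not required to be small.

\begin{theorem}\label{thm:rep}
On every form $C$, the graph $\{(\pi,u)\mid\pi\in\xe_G(u)\}$ is the closure of the set of pairs $(\pi,u)$ in which $\pi$ is a two-game mixture for $u$.
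\end{theorem}

The graph contains this closure by Proposition~\ref{prop:axioms}. We prove the converse in three steps.

\subsection{Prepared pairs}
A \textbf{block system} consists of a nonempty family of disjoint nonempty subsets of each $C_i$, called \textbf{blocks}, and a distribution $y_K$ with support $K$ for each block $K$. We require that $G$ take blocks to blocks, that $y_{gK}(gs)=y_K(s)$, and that $G_i$ map each block of player $i$ to itself. A \textbf{pattern} is a choice $\kappa=(K_i)$ of one block for each player with $gK_i=K_{gi}$. It defines an invariant profile $y^\kappa=(y_{K_i})$. Write $\cK$ for the set of patterns. A pattern can be specified by choosing a block freely for one player in each orbit, so every block occurs in some pattern.

\begin{definition}\label{def:prepared}
A pair $(\pi,u)$ with $\pi\in\ce_G(u)$ is \textbf{prepared} if there are a block system and a finite representation $\pi=\sum_{a\in\cN}\lambda_a[x^a]$, with positive weights, invariant profiles, and index set $\cN=\cN_0\sqcup\cK$, such that:
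\begin{itemize}
\item[(i)] $x^\kappa=y^\kappa$ for $\kappa\in\cK$;
\item[(ii)] for $a\in\cN_0$, each $x_i^a$ is a convex combination of all the $y_K$ of player $i$, with positive coefficients;
\item[(iii)] each $y_K$ of player $i$ is in the linear span of $\{x_i^a\mid a\in\cN_0\}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:prepared}
Prepared pairs are dense in the graph of $\xe_G$.
\end{lemma}
\begin{proof}
Let $\pi\in\xe_G(u)$ have marginals $p=(p_i)$. For $t\in C_i$ with $p_i(t)>0$, let $b_t$ be the conditional distribution of $s_{-i}$ given $s_i=t$. Put $b_t=0$ if $p_i(t)=0$. Partition the support of $p_i$ into blocks according to the value of $b_t$, write $b_K$ for the value on $K$, and let $y_K=p_i(\cdot\mid K)$. Invariant profiles satisfy $x_i(gt)=x_i(t)$ for $g\in G_i$, so exchangeability gives $b_{gt}=b_t$ for such $g$. The other requirements of a block system follow from the invariance of $\pi$.

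For each $i$ we have $\pi=\sum_Kp_i(K)\,y_K\otimes b_K$. So $\pi$ is unchanged if player $i$'s strategy is redrawn from $y_K$, where $K$ is the block containing it. Apply this operation, for every player, to each term of a representation of $\pi$ as a mixture of invariant product distributions. We obtain a representation $\pi=\sum_a\lambda_a[x^a]$ with positive weights in which every $x_i^a$ is a convex combination of the $y_K$. For $0<\epsilon<1$ define
\[
\pi^\epsilon:=(1-\epsilon)\sum_a\lambda_a\big[(1-\epsilon)x^a+\epsilon p\big]+\frac{\epsilon}{2|\cK|}\sum_{\kappa\in\cK}\Big(\big[\tfrac12(y^\kappa+p)\big]+[y^\kappa]\Big).
\]
Let $\cN_0$ index all terms other than the $[y^\kappa]$. Conditions (i) and (ii) are clear. Condition (iii) holds because the vectors $\frac12(y_K+p_i)$ have $p_i$ as a convex combination, so their span contains each $y_K$. Define $b_t^\epsilon$ from $\pi^\epsilon$ as $b_t$ was defined from $\pi$. It is constant on blocks, vanishes off the blocks, and tends to $b_t$ as $\epsilon\to0$.

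It remains to adjust the game. Fix $\eta>0$ and add a quadratic scoring rule:
\[
v_i(t,s_{-i}):=u_i(t,s_{-i})+\eta\,\big(2b_t(s_{-i})-\|b_t\|^2\big).
\]
Against $b_K$ the added term has expectation $\eta(\|b_K\|^2-\|b_t-b_K\|^2)$. All elements of $K$ were best responses to $b_K$ in $u$, so in $v$ the set of best responses to $b_K$ is exactly $K$. Next put
\[
v_i^\epsilon(t,s_{-i}):=v_i(t,s_{-i})+v_i(t,b_t)-v_i(t,b_t^\epsilon).
\]
Both $v$ and $v^\epsilon$ belong to $U_G(C)$. For $t\in K$ we have $v_i^\epsilon(t,b_K^\epsilon)=v_i(t,b_K)$, which is constant on $K$. For $t\notin K$ the number $v_i^\epsilon(t,b_K^\epsilon)$ tends to the strictly smaller value $v_i(t,b_K)$. Hence $\pi^\epsilon\in\ce_G(v^\epsilon)$ for small $\epsilon$, and this pair is prepared. Let $\epsilon\to0$ and then $\eta\to0$.
\end{proof}

\subsection{Corrections}
For the rest of the section fix a prepared pair $(\pi,u)$. For a block $K$ of player $i$ and $t\in C_i$, set
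\begin{equation}\label{eq:beta}
\beta_K(t):=\sum_{a\in\cN}\lambda_a\,x_i^a(K)\,u_i(t,x_{-i}^a).
\end{equation}
Since $x_i^a=\sum_Kx_i^a(K)y_K$, the inequalities \eqref{eq:ce} say that every element of $K$ maximizes $\beta_K$.

Let $\omega$ range over the orbits of $G$ on $\bigsqcup_iC_i$, and write $\omega(t)$ for the orbit of $t$. The players who have a strategy in $\omega$ form an orbit $O(\omega)\subseteq I$. Call a vector $c=(c^a)\in\Rm^{\cN}$ \textbf{balanced} for $\omega$ if
\begin{equation}\label{eq:balanced}
\sum_{a\in\cN}\lambda_ac^ax_i^a=0\qquad\text{for }i\in O(\omega).
\end{equation}
By invariance it is enough to check this for one $i\in O(\omega)$.

\begin{lemma}\label{lem:correct}
There are vectors $c_{\omega\kappa}\in\Rm^{\cN}$, one for each orbit $\omega$ and pattern $\kappa$, such that:
\begin{itemize}
\item[(a)] $c_{\omega\kappa}$ is balanced for $\omega$;
\item[(b)] $c_{\omega\kappa}^a=0$ for $a\in\cK\setminus\{\kappa\}$;
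\item[(c)] for all $a$ and $i$, the strategy $x_i^a$ is supported on maximizers over $t\in C_i$ of
\[
u_i(t,x_{-i}^a)+\sum_{\kappa}c^a_{\omega(t)\kappa}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu(K)>0$ be the total weight $\lambda_\kappa$ of the patterns containing the block $K$. For $t\in C_i$ define target payoffs by $\tau^a(t)=0$ for $a\in\cN_0$ and $\tau^\kappa(t)=\beta_{K_i}(t)/\mu(K_i)$ for $\kappa=(K_j)$. Each $x_i^a$ is supported on maximizers of $\tau^a$. The difference $\tau^a(t)-u_i(t,x_{-i}^a)$ depends on $t$ only through $\omega=\omega(t)$; call it $c_\omega^a$. For every block $K$ of player $i$,
\[
\sum_a\lambda_ax_i^a(K)\tau^a(t)=\beta_K(t).
\]
Comparing with \eqref{eq:beta} shows that $c_\omega$ is balanced.

By Definition~\ref{def:prepared}(iii), any values prescribed on $\cK$ extend to a balanced vector. For each $\kappa$, choose a balanced $c_{\omega\kappa}$ which agrees with $c_\omega$ at $\kappa$ and vanishes on the rest of $\cK$. The remainder $c_\omega-\sum_\kappa c_{\omega\kappa}$ is balanced and vanishes on $\cK$. Adding it to one of the $c_{\omega\kappa}$ preserves (a) and (b) and makes the expression in (c) equal to $\tau^a(t)$.
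\end{proof}

\subsection{Hiding the corrections}
We will encode a correction in the phases of complex numbers, one for each player, so that it can be read from the $n-1$ opponents of the player it concerns.

Let $\mathbb{T}$ be the torus of tuples $\zeta=(\zeta_j)_{j\in I}$ of unit complex numbers which are constant on orbits of players. Its characters are the monomials with one integer exponent for each orbit. The \textbf{degree} of a character is the sum of the absolute values of these exponents. For an orbit $O$ put $\chi_O(\zeta):=\prod_{j\neq i}\zeta_j$, where $i$ is any player in $O$. This character has degree $n-1\geq1$.

\begin{lemma}\label{lem:phase}
For each orbit $O$ and each $\gamma=\cos\theta\in[-1,1]$ there is a probability measure $\nu_{O,\gamma}$ on $\mathbb{T}$ under which $\re\chi_O=\gamma$ almost surely, $\chi_O^m$ has mean $\cos m\theta$ for each integer $m$, and all other characters have mean zero. Replacing $\gamma$ by $-\gamma$ multiplies the mean of $\chi_O^m$ by $(-1)^m$.
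\end{lemma}
\begin{proof}
The character $\chi_O$ maps onto the circle. Choose one of the numbers $\exp(\pm\sqrt{-1}\,\theta)$ by a fair coin, and choose $\zeta$ uniformly from its preimage, a coset of $\ker\chi_O$. A character averages to zero on such a coset unless it is trivial on $\ker\chi_O$, in which case it is a power of $\chi_O$. Finally, $\cos m\theta$ is a polynomial in $\gamma$ with the parity of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
By Lemma~\ref{lem:prepared} it suffices to show that in our prepared pair, $\pi$ is a two-game mixture for $u$.

\emph{The labels.} Call a pair $r=(\omega,\kappa)$ a \textbf{channel}, and write $c_r=c_{\omega\kappa}$, $O_r=O(\omega)$, and $y^r=y^\kappa$. The channel is \textbf{open} at $a\in\cN$ if $a\in\cN_0$ or $a=\kappa$, and \textbf{closed} otherwise. If it is closed at $a$ then $c_r^a=0$. If it is open at $a$ then the support of $x_j^a$ contains that of $y_j^r$ for all $j$.

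Let $T$ be the set of pairs $(r,\alpha)$ consisting of a channel and a cube root of unity. Suppose we are given $a\in\cN$ and a tuple $\zeta_r$ for each channel, with $\zeta_r\in\mathbb{T}$ if $r$ is open at $a$ and $\zeta_r=0$ otherwise. Define
\begin{equation}\label{eq:lift}
\tilde x_j(s,r,\alpha):=\frac{x_j^a(s)}{|T|}+\frac{\delta}{3}\,y_j^r(s)\big(\zeta_{rj}\bar\alpha+\bar\zeta_{rj}\alpha\big),\qquad s\in C_j.
\end{equation}
Fix $\delta>0$ so small that this is nonnegative for all such data. The second term sums to zero over $\alpha$, so $\tilde x$ is an invariant profile on $\tilde C$, and erasing its labels gives $x^a$.

\emph{The shock.} Let $\rho_r(s,r',\alpha)$ equal $\alpha/\delta$ if $r'=r$ and zero otherwise. Since $\sum_\alpha\alpha=\sum_\alpha\alpha^2=0$, the mean of $\rho_r$ under $\tilde x_j$ is $\zeta_{rj}$. Fix $B>\max_{r,a}|c_r^a|$ and define $w\in U_G(\tilde C)$ by
\[
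w_i(\tilde s):=B\sum_{\kappa\in\cK}\re\prod_{j\neq i}\rho_{(\omega(s_i),\kappa)}(\tilde s_j),
\]
where $s_i$ is $\tilde s_i$ without its label.

For each sign $\sigma=\pm1$ draw a random profile $\tilde x$ as follows. Choose $a$ with probability $\lambda_a$. Independently for each channel $r$ open at $a$, draw $\zeta_r$ from $\nu_{O_r,\gamma}$ with $\gamma=\sigma c_r^a/B$. Then apply \eqref{eq:lift}. In the game $\tilde u+\sigma w$, a strategy $t\in C_i$ with any label almost surely earns
\[
u_i(t,x_{-i}^a)+\sigma B\sum_\kappa\re\prod_{j\neq i}\zeta_{(\omega(t),\kappa)j}=u_i(t,x_{-i}^a)+\sum_\kappa c^a_{\omega(t)\kappa}
\]
against $\tilde x_{-i}$. By Lemma~\ref{lem:correct}(c), $[\tilde x]$ is a Nash equilibrium of this game. The set of these is compact, so the expectation $\tilde\pi^\sigma$ of $[\tilde x]$ lies in $\conv\nash_G(\tilde u+\sigma w)$. Its marginal on $C$ is $\pi$.

\emph{The two expectations agree.} By \eqref{eq:lift}, the vector $\tilde x_j$ is the sum of a base term, which is linear in $x_j^a$, and of fixed complex vectors multiplied by the numbers $\zeta_{rj}$ and $\bar\zeta_{rj}$. Expand $[\tilde x]=\bigotimes_j\tilde x_j$ and consider one term. Let $d_r$ be the number of players who contribute a factor $\zeta_{rj}$ or $\bar\zeta_{rj}$ to it, so that $\sum_rd_r\leq n$. On $\mathbb{T}$ the product of these $d_r$ factors is a character $\psi_r$, whose degree is at most $d_r$ and has the parity of $d_r$.

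Condition on $a$. If the term involves a channel closed at $a$, it vanishes for both signs. Otherwise Lemma~\ref{lem:phase} shows that its mean is zero unless $\psi_r=\chi_{O_r}^{m_r}$ for some integers $m_r$. In that case changing $\sigma$ multiplies the mean by $(-1)^{\sum_r m_r}$. The $m_r$ depend on the term but not on $a$, so we need only consider terms for which $\sum_rm_r$ is odd.

Comparing degrees gives $(n-1)\sum_r|m_r|\leq n$, so $\sum_r|m_r|\leq2$. Hence one channel $r$ has $m_r=\pm1$ and all others have exponent zero. Now $d_r$ is at least $n-1$ and has the same parity, so $d_r=n-1$. Every other $d_{r'}$ is even and at most one, so it is zero. Exactly one player $i$ therefore contributes the base term. No cancellation occurs among the $n-1$ factors of $\psi_r=\chi_{O_r}^{\pm1}$, and counting the factors from each orbit shows that $i\in O_r$.

Given $a$, the product of these $n-1$ factors has mean $\sigma c_r^a/B$. This is also true when $r$ is closed at $a$. So the expectation of the whole term is the image of $\sum_a\lambda_ac_r^ax_i^a$ under a linear map, and it vanishes by \eqref{eq:balanced}. We conclude that $\tilde\pi^{+}=\tilde\pi^{-}$.
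\end{proof}

\section{The characterization}\label{sec:char}
\subsection{Arbitrary symmetry groups}
\begin{proof}[Proof of the Main Theorem]
By Theorem~\ref{thm:nash} and (A3), $f$ contains all mixtures of invariant Nash equilibria. By (A4) and (A5) it contains all two-game mixtures. Theorem~\ref{thm:rep} and (A2) give $\xe_G(u)\subseteq f(u)$.
\end{proof}

None of the five axioms can be omitted, even for symmetric bimatrix games. The empty refinement shows this for (A1). The next example handles (A2)--(A4), and Theorem~\ref{thm:bimatrix} will handle (A5).

\begin{example}
For a symmetric bimatrix game let $f(u)$ consist of those $\pi\in\xe_G(u)$ with the following property. Whenever $S$ is a set of strategies for which the events $s_1\in S$ and $s_2\in S$ are independent, the first event is uncorrelated with the payoff $u_1$.

Symmetric Nash equilibria have this property, so (A1) holds. Axioms (A4) and (A5) are immediate. Independence of the two events means that $x(S)$ takes the same value for all $x$ in a representation of $\pi$. So it passes from a mixture of exchangeable distributions to each component, with the same value of $x(S)$, and (A3) follows.

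Now take
\[
A=\begin{bmatrix}1&-1&0\\-1&1&0\\0&0&0\end{bmatrix},\qquad W=\frac18\begin{bmatrix}1&0&1\\0&1&1\\1&1&2\end{bmatrix}.
\]
The matrix $W$ is the average of $xx^\top$ over $x=(\frac12,0,\frac12)$ and $x=(0,\frac12,\frac12)$, and it satisfies \eqref{eq:ce}. For $S=\{3\}$ the two events are independent. But the expected payoff is $\frac14$ overall and $0$ given $s_1=3$. Thus $W\in\xe_G(A)\setminus f(A)$, so (A2) is needed. Since $f$ contains all two-game mixtures, the closure in Theorem~\ref{thm:rep} is needed too. The smaller refinements $\nash_G$ and $\conv\nash_G$ satisfy all the axioms except (A3) and (A4), respectively.
\end{example}

\subsection{A variable number of players}
Call an $n$-player game \textbf{fully symmetric} if the players have a common strategy set and $G=S_n$ acts by permuting them. From such a game $u$ we form a fully symmetric game $u^+$ with $n+1$ players, in which each player receives the average of his payoffs in $u$ against all sets of $n-1$ opponents. Stein, Ozdaglar, and Parrilo \cite{sop} showed, for bimatrix games, that exchangeable equilibria are the correlated equilibria which extend in this way to arbitrarily many players. Their argument supplies the upper bound in the next result, and the Main Theorem supplies the lower bound.

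\begin{corollary}\label{cor:population}
For each $n\geq2$ let $f_n$ be a convex refinement on all fully symmetric $n$-player games which respects labels. Then the following are equivalent:
\begin{itemize}
\item[(a)] for all $n$ and $u$, each element of $f_n(u)$ is a marginal of an element of $f_{n+1}(u^+)$;
\item[(b)] $f_n=\xe_{S_n}$ for all $n$.
\end{itemize}
\end{corollary}
\begin{proof}
Assume (a). Each $\pi\in f_n(u)$ is a marginal of a permutation invariant distribution on $N$ coordinates for every $N\geq n$. Such a marginal is within $n(n-1)/N$ in the $\ell_1$ norm of a mixture of i.i.d.\ distributions \cite{df}. So $\pi$ is exchangeable, and $f_n(u)\subseteq\xe_{S_n}(u)$. The Main Theorem gives the reverse inclusion.

Conversely, the inequalities \eqref{eq:ce} for $\sum_a\lambda_a(x^a)^{\otimes n}$ in $u$ are the same as those for $\sum_a\lambda_a(x^a)^{\otimes(n+1)}$ in $u^+$. So (b) implies (a).
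\end{proof}

\subsection{Fixed strategy sets}
We now consider refinements defined on a single form, so that (A5) is unavailable. When no symmetry is imposed this makes no difference.

\begin{theorem}\label{thm:trivial}
If $G$ is trivial, then on any single form the only convex refinement is correlated equilibrium itself.
\end{theorem}
\begin{proof}
Let $f$ be a convex refinement. By Theorem~\ref{thm:nash} and (A3) it contains all mixtures of Nash equilibria. Let $\pi\in\ce_G(u)$. By \eqref{eq:sum} we may assume that only one player $i$ has a nonzero utility. By (A3) we may then assume that player $i$ plays a pure strategy $s_i$, which is a best response to the joint distribution $b$ of the others. By (A2) we may assume that $b$ has full support: replace it by a nearby $b'$ and add $u_i(t,b)-u_i(t,b')$ to $u_i(t,\cdot)$ for each $t$.

For $t\neq s_i$, the function $u_i(t,\cdot)-u_i(s_i,\cdot)$ has nonpositive mean under $b$. It is thus a nonpositive constant plus a linear combination of functions $1_z/b(z)-1_{z'}/b(z')$, where $z,z'\in C_{-i}$ differ in one coordinate. So $u$ is a sum of games of three kinds. In the first, player $i$'s utility does not depend on his strategy. In the second, one strategy $t\neq s_i$ pays a nonpositive constant and the others pay zero. In the third, one strategy $t\neq s_i$ pays a multiple of $1_z/b(z)-1_{z'}/b(z')$ and the others pay zero.

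In the first two kinds, $\pi$ is a mixture of pure Nash equilibria. In the third, it is a mixture of pure Nash equilibria and of its conditional distribution given $s_{-i}\in\{z,z'\}$. The latter is a product distribution and is also a Nash equilibrium. These facts are unaffected by positive scaling, so \eqref{eq:sum} gives $\pi\in f(u)$.
\end{proof}

With symmetry the answer depends on the number of strategies. We use two classical facts. A positive semidefinite matrix of order at most four with nonnegative entries is completely positive \cite{mm}. If $x$ is a probability vector on the vertices of a triangle-free graph, then the sum of $x_sx_t$ over the edges $\{s,t\}$ is at most $\frac14$ \cite{ms}. Unit vectors are denoted $e_s$.

\begin{theorem}\label{thm:bimatrix}
Consider the form of symmetric $k\times k$ bimatrix games, $k\geq2$. If $k\in\{3,4\}$ then every convex refinement on this form contains $\xe_G$. For all other $k$, some convex refinement is properly contained in $\xe_G$. If $k\geq5$ it can be chosen to contain all symmetric Nash equilibria.
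\end{theorem}
\begin{proof}
\emph{The case $k=2$.} Subtracting a constant from each column of $A$ does not affect equilibria, and turns $A$ into $D=\diag(A_{11}-A_{21},A_{22}-A_{12})$. Let $f(A)$ be the set of maximizers of $\langle D,W\rangle$ over exchangeable $W$. This satisfies (A1)--(A4). Its elements are mixtures of $xx^\top$ with $x$ maximizing $x^\top Dx$, and such $x$ are Nash equilibria by the first order conditions. For $A=\diag(2,1)$ it omits the equilibrium $e_2e_2^\top$.

\emph{The cases $k=3,4$.} Let $f$ be a convex refinement. By Theorem~\ref{thm:nash} and (A3) it contains all mixtures of symmetric Nash equilibria. By (A2) and Lemma~\ref{lem:prepared} it suffices to show $W\in f(A)$ for prepared pairs $(W,A)$.

Let $Y$ be the matrix with columns $y_K$. Then $W=Y\bar WY^\top$, where $\bar W$ is completely positive, positive definite, and of order at most four. The vector $\beta_K$ of \eqref{eq:beta} is column $K$ of $AY\bar W$. Choose vectors $v_K$ with $Y^\top v_K=\bar W^{-1}e_K$. Then $A_0:=A-\sum_K\beta_Kv_K^\top$ satisfies $A_0Y=0$. Writing $m_K$ for the maximum of $\beta_K$, which is attained throughout $K$, we have
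\[
A=\Big(A_0+\mathbf{1}\sum_Km_Kv_K^\top\Big)+\sum_K\sum_{t\notin K}\big(m_K-\beta_K(t)\big)\big(-e_tv_K^\top\big).
\]
In the first summand every convex combination of the $y_K$ is a Nash equilibrium. By \eqref{eq:sum} it remains to show that $W$ is a mixture of symmetric Nash equilibria of $-e_tv_K^\top$ whenever $t\notin K$.

Put $z=\bar W^{-1}e_K$, so $z_K>0$. The matrix $\bar W-e_Ke_K^\top/z_K$ is positive semidefinite by the Cauchy--Schwarz inequality, and it annihilates $z$. Its off-diagonal entries are those of $\bar W$, so all its entries are nonnegative and it is completely positive. Thus $W$ is a mixture of $y_Ky_K^\top$ and of matrices $xx^\top$ with $v_K^\top x=0$. Against such an $x$ all strategies pay zero. Against $y_K$ all strategies pay zero except the unused strategy $t$, which pays $-z_K$. So all of these are Nash equilibria.

\emph{The case $k\geq5$.} We cut a small piece out of the graph of $\xe_G$, as in the local arguments used for rank-one convex hulls \cite{kirchheim}. Take the graph on the $k$ strategies consisting of a five-cycle with a path of $k-5$ edges attached. Let $p$ be the free end of the path, or any vertex if $k=5$. For each of the $k$ edges $E$ let $x^E$ be uniform on its endpoints. Alternating sums around the cycle and along the path show that the $x^E$ form a basis, and that all coefficients of $e_p$ in this basis are nonzero. Fix a strategy $q\neq p$ and put
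\[
W^*:=\frac1k\sum_Ex^E(x^E)^\top,\qquad v:=(W^*)^{-1}e_p,\qquad A^*:=-e_qv^\top.
\]
The coefficients just mentioned are $v^\top x^E/k$, so $v^\top x^E\neq0$ for all $E$. Define a symmetric matrix $Q$ by
\[
x^\top Qx=\Big(\sum_sx_s\Big)^2-4\sum_{\text{edges }\{s,t\}}x_sx_t+\sum_{\text{nonedges }\{s,t\}}x_sx_t.
\]
The graph is triangle-free, so this form is nonnegative on probability vectors and vanishes only at the $x^E$.

Identify games which differ by constants added to the columns, and fix a Euclidean norm on the resulting space of dimension $k(k-1)$. For $s\neq t$ let $S_{st}(W,A):=(AW)_{ss}-(AW)_{ts}$. The equilibrium inequalities read $S(W,A)\geq0$, and for invertible $W$ the map $A\mapsto S(W,A)$ is an isomorphism onto $\Rm^{k(k-1)}$. Let $S'$ be $S$ with the coordinate $S_{pq}$ deleted. Then $S'(W,A^*)=0$ if and only if $Wv$ is a multiple of $e_p$. Put $\phi(A):=\sum_{s\neq t}S_{st}(W^*,A)$. We have $W^*\in\xe_G(A^*)$ and $\phi(A^*)=1$.

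There are a closed ball $\cB$ of invertible symmetric matrices centered at $W^*$ and a constant $\Lambda>0$ such that for $W\in\cB$,
\begin{align}
\|A\|^2&\leq\Lambda\|S'(W,A)\|^2&&\text{if }\phi(A)=0,\label{eq:inj}\\
\|A\|&\leq\Lambda\phi(A)&&\text{if }S(W,A)\geq0.\label{eq:pointed}
\end{align}
Indeed, both hold at $W^*$ because $S(W^*,\cdot)$ is injective, and they persist nearby with a larger constant by compactness of the unit sphere. By \eqref{eq:pointed} the set
\[
Z:=\{(W,A)\mid W\in\cB,\ \phi(A)=1,\ W\in\xe_G(A)\}
\]
is compact. On $\cB\times\{\phi=1\}$ define
\[
\Psi(W,A):=\|A-A^*\|^2-\Lambda\|S'(W,A)\|^2+\Lambda'\,\mathbf{1}^\top S'(W,A)+\langle Q,W\rangle.
\]
This is concave in $W$, and it is concave in $A$ by \eqref{eq:inj}. On $Z$ the vector $S'$ is nonnegative and bounded, so for large $\Lambda'$ we have
\[
\Psi(W,A)\geq\|A-A^*\|^2+\mathbf{1}^\top S'(W,A)+\langle Q,W\rangle\geq0\qquad\text{on }Z.
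\]
At a zero of $\Psi$ in $Z$ we must have $A=A^*$, $W=\sum_E\lambda_Ex^E(x^E)^\top$, and $Wv$ proportional to $W^*v$. Since the $x^E$ are independent and $v^\top x^E\neq0$, the $\lambda_E$ are then all equal. So $(W^*,A^*)$ is the only zero. Choose $\epsilon>0$ such that $\Psi\geq\epsilon$ at all points of $Z$ with $W$ on the boundary of $\cB$.

Define $f$ by deleting from the graph of $\xe_G$ all pairs with $W$ in the interior of $\cB$, $\phi(A)>0$, and $\Psi(W,A/\phi(A))<\epsilon$. The pair $(W^*,A^*)$ is deleted. No matrix of rank one lies in $\cB$, so all symmetric Nash equilibria remain and (A1) holds. The deleted set is relatively open, so (A2) holds.

For (A4), let $W$ be in the interior of $\cB$ with $W\in f(A_1)\cap f(A_2)$. If $\phi$ is positive on both games, a normalized mixture of them is a mixture of their normalizations, and concavity keeps $\Psi\geq\epsilon$. Otherwise one of the games is zero by \eqref{eq:pointed}, and any mixture is a nonnegative multiple of the other, so it is not deleted.

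For (A3), let $W_1,W_2\in f(A)$. Nothing is deleted if $\phi(A)\leq0$, so we may assume $\phi(A)=1$. If the segment from $W_1$ to $W_2$ meets $\cB$, each endpoint of the intersection is $W_1$, $W_2$, or a boundary point of $\cB$. So $\Psi\geq\epsilon$ at both endpoints, and by concavity between them. No point of the segment is deleted.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Exchangeable equilibria were introduced as the first step of an argument meant to reach Nash's Theorem by convexity. Among refinements of correlated equilibrium which are nonempty, closed, convex in each argument, and respect labels, there is no second step. The higher order exchangeable equilibria of \cite{spo} project to sets between $\conv\nash_G$ and $\xe_G$. By Theorem~\ref{thm:rep}, whatever these projections gain is lost again once we average two games, erase labels, and take limits.

Our results concern conditions on the distribution of a single play of the game. They do not rule out minimax arguments carried out in a larger space, such as the distributions of several simultaneous plays. It would be interesting to know whether each of those spaces also has a smallest convex refinement. A second question is whether the assumption $f(u)\subseteq\ce_G(u)$ can be derived, for every symmetry group, from more primitive axioms in the style of \cite{brandl}.

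\end{document}
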